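# Contrast entropy calibration as Rao–Blackwellization in survey sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Kim and Qiu (2024) showed that the contrast entropy is asymptotically optimal for calibration under Poisson sampling. We ask whether an exact statement lies behind this optimality, and we find that it is the Rao–Blackwell theorem. We select a balanced sample by a quantile regression of exponential random numbers on the auxiliary variables, and we replace the dual maximization of contrast entropy calibration by an integration. The resulting estimator is a conditional expectation of a Horvitz–Thompson estimator. In every finite population it is unbiased, its weights exceed one, and it has a variance estimator that is both exactly unbiased and nonnegative. This extends Murthy's estimator from one size variable to any number of auxiliary variables. Under regularity conditions, the calibration error is nearly exponentially small, and the true variance equals the optimal variance up to a relative error $O(1/n)$. No other entropy admits such a representation, even asymptotically. The construction also applies to an existing Poisson sample when only totals and bounds for the auxiliary variables are known.

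*Keywords:* Balanced sampling, Brascamp–Lieb inequality, Murthy's estimator, regression quantile, variance estimation.

## 1 Introduction

Under Poisson sampling, the Horvitz–Thompson (HT) estimator is exactly unbiased and has a nonnegative, exactly unbiased variance estimator. Calibration (Deville and Särndal, 1992) gives up these properties in return for efficiency. Balanced sampling by the cube method (Deville and Tillé, 2004) keeps the point estimator unbiased. However, its design has no tractable description (Tillé and Wilhelm, 2017), and its variance is estimated through an approximation (Deville and Tillé, 2005).

Kwon, Kim and Qiu (2024), hereafter KKQ, calibrate by maximizing a generalized entropy. By matching regression coefficients with the optimal estimator of Montanari (1987), they arrive at the contrast entropy, whose debiasing constraint involves the total of $\log(1-\pi_i)$. Their derivation is asymptotic. We ask whether the contrast entropy estimator is the large-sample form of an exact procedure, and whether this sets it apart from other entropies.

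One special case points to the answer. For sampling without replacement proportional to a single size variable, Murthy (1957) obtained an unbiased estimator by Rao–Blackwellization, and Pathak and Shukla (1966) proved that its unbiased variance estimator is nonnegative. Its weights are ratios of one-dimensional integrals (Andreatta and Kaufman, 1986; Cohen and Kaplan, 2008). We observe that the logarithm of the common factor in these integrals is the dual objective of the contrast entropy. Murthy's estimator, however, reproduces only the total of the size variable, and its derivation depends on ordering the units along one axis.

For several auxiliary variables, unbiased regression estimators can be obtained by splitting the sample (Mickey, 1959; Sande and Zhang, 2021) or by volume sampling (Dereziński and Warmuth, 2018), but their weights can be negative. The calibration estimators of Tan (2013) and KKQ attain the optimal variance with positive weights, but they and their variance estimators are only approximately unbiased.

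We replace the order statistic behind Murthy's estimator by a regression quantile. To our knowledge, this gives the first procedure for general auxiliary variables and unequal probabilities that combines

- exactly unbiased, positive weights;
- an exactly unbiased, nonnegative and consistent variance estimator;
- the optimal regression variance, including the finite population correction.

Three ingredients are borrowed. Unbiased and uncorrelated weights from a random threshold appear in Duffield, Lund and Thorup (2007), Cohen and Kaplan (2008) and Ting (2022). Cohen and Kaplan also average such weights over a scalar threshold. The change of variables that gives the law of a regression quantile is due to Koenker and Bassett (1978).

Section 2 fixes the notation and Section 3 describes the method. Section 4 gives its exact and asymptotic properties. Section 5 characterizes the contrast entropy, and Section 6 treats a Poisson sample that has already been drawn. Section 7 concludes. Proofs are collected in the supplementary material (SM) that follows the references.

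## 2 Basic setup

Let $U=\{1,\dots,N\}$, and let $\theta=\sum_{i\in U}y_i$ be the parameter of interest. Each unit has an auxiliary vector $z_i\in\mathbb R^p$, with known total $T=\sum_{i\in U}z_i$, and a target inclusion probability $\pi_i\in(0,1)$. Put
$$d_i=1/\pi_i,\qquad s_i=-\log(1-\pi_i).$$
Let $n$ be a nominal sample size, such as $\sum_{i\in U}\pi_i$, and let $\bar\pi=n/N$.

For a strictly convex $G$ with derivative $g$ and a sample $A$, the generalized entropy calibration estimator $\hat\theta_G=\sum_{i\in A}\hat\omega_iy_i$ uses the weights that minimize
$$\sum_{i\in A}\{G(\omega_i)-g(d_i)\omega_i\}\quad\text{subject to}\quad\sum_{i\in A}\omega_iz_i=T.\tag{2.1}$$
If $g(d_i)$ is a component of $z_i$, the linear term is constant on the constraint set, and (2.1) is the debiased calibration of KKQ. Otherwise it is the modified method of their Section 6. We cover both cases.

The contrast entropy is $G_{\rm ce}(\omega)=(\omega-1)\log(\omega-1)-\omega\log\omega$, for which $g(d_i)=-s_i$. Let $\gamma$ minimize $\sum_{i\in U}(d_i-1)(y_i-z_i^\top\gamma)^2$, and put $e_i=y_i-z_i^\top\gamma$. On a Poisson sample $A^0$, the contrast entropy estimator $\hat\theta_{\rm ce}$ has the linearization
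$$\hat\theta_{\rm ce,\ell}=T^\top\gamma+\sum_{i\in A^0}d_ie_i,\qquad\text{with variance}\qquad V_{\rm opt}=\sum_{i\in U}(d_i-1)e_i^2 .$$
This variance is at most the HT variance $V_{\rm HT}=\sum_{i\in U}(d_i-1)y_i^2$. The Poisson variance estimator of KKQ, evaluated on a sample $A$, is
$$\hat V_{\rm ce}=\min_\beta\sum_{i\in A}d_i(d_i-1)(y_i-z_i^\top\beta)^2 .$$

To write the dual problem, define
$$u_i(\lambda)=s_i+\bar\pi z_i^\top\lambda,\qquad w_i(\lambda)=\frac1{1-e^{-u_i(\lambda)}},\qquad q_i(\lambda)=w_i(\lambda)\{w_i(\lambda)-1\},$$
and
$$\ell_A(\lambda)=\sum_{i\in A}\log\{1-e^{-u_i(\lambda)}\}-\bar\pi\lambda^\top\Big(T-\sum_{i\in A}z_i\Big).$$
Then $w_i(0)=d_i$, $\nabla w_i=-\bar\pi q_iz_i$, and
$$\nabla\ell_A=\bar\pi\Big(\sum_{i\in A}w_iz_i-T\Big),\qquad H:=-\nabla^2\ell_A=\bar\pi^2\sum_{i\in A}q_iz_iz_i^\top.\tag{2.2}$$
The contrast entropy weights are $\hat\omega_i=w_i(\hat\lambda)$, where $\hat\lambda$ maximizes $\ell_A$.

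Up to a factor free of $\lambda$, $\exp\{\ell_A(\lambda)\}$ is the probability of $A$ under Poisson sampling with probabilities $1-e^{-u_i(\lambda)}$. The dual objective is therefore a log-likelihood in which the unsampled units enter only through $T$. We now construct a design under which this likelihood is the exact conditional density of $\lambda$.

## 3 Methodology

Let $K=[-\epsilon,\epsilon]^p$, where $\epsilon>0$ is small enough that
$$s_i^-:=\min_{\lambda\in K}u_i(\lambda)=s_i-\bar\pi\epsilon\|z_i\|_1>0\quad\text{for all }i\in U.\tag{3.1}$$

**Selection.** Draw independent standard exponential variables $\xi_1,\dots,\xi_N$. Let $\Lambda$ be the lexicographically smallest minimizer over $K$ of
$$Q(\lambda)=\sum_{i\in U}d_i\{u_i(\lambda)-\xi_i\}_+-\bar\pi T^\top\lambda,\tag{3.2}$$
and select
$$A=\{i:\xi_i<u_i(\Lambda)\}.$$
Record also the relatively open face $F$ of $K$ that contains $\Lambda$. Typically $F$ is the interior of $K$.

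Minimizing (3.2) is a linear program. It is a weighted quantile regression of $\xi_i$ on $z_i$ with offset $s_i$, in which unit $i$ has quantile level $\pi_i$. The sample consists of the units with negative residuals.

**Estimation.** Let $\langle\cdot\rangle$ and $\operatorname{var}_*$ denote the mean and variance under the density proportional to $\exp\{\ell_A(\lambda)\}$ on $F$. This distribution is a point mass if $F$ is a vertex. Define
$$\omega_i=\langle w_i\rangle,\qquad\hat\theta_{\rm rb}=\sum_{i\in A}\omega_iy_i,\tag{3.3}$$
$$\hat V_{\rm rb}=\sum_{i\in A}\langle q_i\rangle y_i^2-\operatorname{var}_*\Big(\sum_{i\in A}w_iy_i\Big).\tag{3.4}$$
These quantities involve only the sampled units, $F$ and $T$. The next proposition explains the choice of design.

**Proposition 1.** *Assume (3.1).*

*(a) Given $(A,F)$, the vector $\Lambda$ has density proportional to $\exp(\ell_A)$ on $F$.*

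*(b) Given $(A,F,\Lambda)$, the variables $\xi_i$, $i\in A$, are independent standard exponentials truncated to $(0,u_i(\Lambda))$.*

*(c) Almost surely, if $F$ is the interior of $K$, there are a set $B$ of $p$ unsampled units and numbers $\alpha_j\in[0,1]$ such that*
$$T-\sum_{i\in A}d_iz_i=\sum_{j\in B}\alpha_jd_jz_j .$$

By part (c), the sample is balanced up to the rounding of $p$ units, as in the cube method.

**Successive Sampling Example.** Take $p=1$ and $z_i=s_i$, so that the debiasing constraint is the only constraint and $u_i=ts_i$ for a scalar $t$. If the integral in (3.3) is extended to all $t>0$, then with $r=\sum_{j\notin A}s_j$,
$$\omega_i=\frac{\int_0^\infty e^{-tr}\prod_{j\in A\setminus\{i\}}(1-e^{-ts_j})\,dt}{\int_0^\infty e^{-tr}\prod_{j\in A}(1-e^{-ts_j})\,dt}.$$
This is Murthy's weight $P(A\mid i\text{ is drawn first})/P(A)$ for successive sampling proportional to $s_i$.

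## 4 Statistical properties

We begin with the exact results. The set $\{i:\xi_i<s_i^-\}$ is a Poisson sample with design weights $d_i^-=(1-e^{-s_i^-})^{-1}$. Let $\hat\theta^-_{\rm HT}$ be its HT estimator.

**Theorem 1 (Exact Rao–Blackwellization).** *For every finite population satisfying (3.1) and every $y$, the following hold.*

*(a) We have $1<\omega_i\le d_i^-$ for $i\in A$, and*
$$\hat\theta_{\rm rb}=\mathbb E(\hat\theta^-_{\rm HT}\mid A,F).$$
*In particular, $\mathbb E(\hat\theta_{\rm rb})=\theta$ and $\mathbb V(\hat\theta_{\rm rb})\le\sum_{i\in U}(d_i^--1)y_i^2$.*

*(b) $\mathbb E(\hat V_{\rm rb})=\mathbb V(\hat\theta_{\rm rb})$.*

*(c) For every sample,*
$$\hat V_{\rm rb}\ge\Big\langle\min_\beta\sum_{i\in A}q_i(y_i-z_i^\top\beta)^2\Big\rangle\ge0 .$$

Since (3.4) is a difference, part (c) is not automatic. It holds because $q_i$ is at once the variance estimation weight, the slope of $w_i$, and the weight in the Hessian (2.2). The Brascamp–Lieb inequality then bounds the second term of (3.4) by the first.

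For the large-sample results we let $N\to\infty$ under the following conditions, where $c_0>0$ is fixed.

- **[A1]** $c_0\bar\pi\le\pi_i\le\min(\bar\pi/c_0,\,1-c_0)$ for all $i$.
- **[A2]** The dimension $p$ is fixed, $\|z_i\|\le1/c_0$ for all $i$, and $N^{-1}\sum_{i\in U}z_iz_i^\top\succeq c_0I$.
- **[A3]** $\epsilon\to0$ and $n\epsilon^2/\log N\to\infty$.

Condition [A1] allows the sampling fraction to vanish. The boundedness in [A2] is stronger than the fourth-moment condition of KKQ. In [A3], $\epsilon$ may tend to zero arbitrarily slowly. Together the conditions imply (3.1) for large $N$.

Below, $c$ and $C$ are positive constants depending only on $c_0$ and $p$, and all bounds hold for sufficiently large $N$. We write
$$\rho=\exp(-cn\epsilon^2).$$
By [A3], $\rho$ tends to zero faster than any power of $1/N$.

**Theorem 2 (Calibration).** *Under [A1]–[A3], there is an event $\mathcal G$ of probability at least $1-\rho$ on which*
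$$\Big\|\sum_{i\in A}\omega_iz_i-T\Big\|\le\rho .$$
*On $\mathcal G$, the contrast entropy weights $\hat\omega_i$ for the sample $A$ exist, and*
$$|\omega_i/d_i-1|+|\hat\omega_i/d_i-1|\le C/n\qquad(i\in A).$$
*Moreover, $|P(i\in A)/\pi_i-1|\le C/n$ for all $i\in U$.*

The calibration equation was not imposed on the weights (3.3). It follows from integration by parts, and $\rho$ bounds the boundary term. A take-all stratum removes this error as well.

**Corollary 1.** *Suppose that a fixed set $U_0$ of further units is always observed, and that $M=\sum_{k\in U_0}z_kz_k^\top\succeq c_0I$. Give these units the weights*
$$\omega_k=1+z_k^\top M^{-1}\Big(T-\sum_{i\in A}\omega_iz_i\Big).$$
*Under (3.1), the resulting estimator of the total over $U\cup U_0$ is unbiased and exactly calibrated in every sample. With $\beta_0=M^{-1}\sum_{k\in U_0}z_ky_k$, formula (3.4) applied to $y_i-z_i^\top\beta_0$ is a nonnegative unbiased estimator of its variance. Under [A1]–[A3], $|\omega_k-1|\le\rho$ on $\mathcal G$.*

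To compare with contrast entropy calibration under Poisson sampling, we realize the Poisson sample as $A^0=\{i:\xi_i<s_i\}$.

**Theorem 3 (Optimal variance).** *Under [A1]–[A3], for every $y$,*
$$|\mathbb V(\hat\theta_{\rm rb})-V_{\rm opt}|\le CV_{\rm opt}/n+\rho V_{\rm HT},\tag{4.1}$$
$$\mathbb E(\hat\theta_{\rm rb}-\hat\theta_{\rm ce,\ell})^2\le C\epsilon V_{\rm opt}+\rho V_{\rm HT}.\tag{4.2}$$
*On $\mathcal G$, with both variance estimators computed from $A$,*
$$|\hat V_{\rm rb}-\hat V_{\rm ce}|\le C\hat V_{\rm ce}/n+\rho V_{\rm HT}.\tag{4.3}$$

Bound (4.1) concerns the true variance, and it requires nothing of $y$. Bound (4.3) identifies the variance estimator of KKQ as the leading term of an exactly unbiased one. For confidence intervals we add one condition.

- **[B1]** $N^{-1}\sum_{i\in U}y_i^4$ is bounded, and $N^{-1}\sum_{i\in U}e_i^2$ is bounded away from zero.

**Corollary 2 (Asymptotic normality).** *Under [A1]–[A3] and [B1], $\hat V_{\rm rb}/\mathbb V(\hat\theta_{\rm rb})\to1$ in probability, and*
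$$\hat V_{\rm rb}^{-1/2}(\hat\theta_{\rm rb}-\theta)\xrightarrow{d}N(0,1).$$

## 5 Uniqueness of the contrast entropy

We now ask which other entropies can be obtained by conditioning. Let $G$ be twice continuously differentiable on $(1,\infty)$ with $G''>0$. Consider sequences of populations that satisfy [A1] and [A2], with $n$ of the same order as $N$ and with $g(d_i)$ among the components of $z_i$.

Call $G$ a *Rao–Blackwell entropy* if every such sequence admits $\sigma$-fields $\mathcal F_N$, possibly involving extra randomization, such that under Poisson sampling
$$\hat\theta_G=\mathbb E(\hat\theta_{\rm HT}\mid\mathcal F_N)+o_p(Nn^{-1/2})$$
for every $y$ satisfying [B1].

**Theorem 4 (Characterization).** *$G$ is a Rao–Blackwell entropy if and only if, on $(1,\infty)$, it is a positive multiple of $G_{\rm ce}$ plus an affine function.*

Thus no choice of conditioning yields such a representation for empirical likelihood, exponential tilting or squared loss. The obstruction is that each of them is less efficient than the HT estimator in some population, which a conditional expectation cannot be.

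## 6 Poisson samples with known totals

Criterion (3.2) appears to require the whole frame. Suppose instead that a Poisson sample $A^0$ has already been drawn, and that $(y_i,z_i,\pi_i)$ is observed only for $i\in A^0$. Besides $T$ and $N$, assume that we know a constant $m\ge\max_i\|z_i\|_1$ and a positive lower bound on the $\pi_i$. Choose $\epsilon$ so that $2\bar\pi m\epsilon<\min_is_i$.

For $i\in A^0$, draw $\xi_i$ from the standard exponential law truncated to $(0,s_i)$. Then apply Section 3 with $s_i$ and $d_i$ replaced by
$$s_i'=s_i-\bar\pi m\epsilon,\qquad d_i'=(1-e^{-s_i'})^{-1}.$$
Every threshold is now at most $s_i$, so units outside $A^0$ contribute nothing to the sum in (3.2). The method can therefore be computed from the available data, and it selects a subsample $A\subset A^0$. Units in $A^0\setminus A$ receive weight zero.

**Theorem 5 (Poisson sampling).** *With respect to the Poisson design and the extra randomization, $\hat\theta_{\rm rb}$ and $\hat V_{\rm rb}$ are exactly unbiased, and $\hat V_{\rm rb}\ge0$. Also $\mathbb E|A^0\setminus A|\le2mn\epsilon$. Under [A1]–[A3], with constants that may also depend on $m$, the following hold.*

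*(a) We always have $0\le\omega_i\le(1+C\epsilon)d_i$. With probability at least $1-\rho$, $\|\sum_{i\in A}\omega_iz_i-T\|\le\rho$.*

*(b) We have $|\mathbb V(\hat\theta_{\rm rb})-V_{\rm opt}|\le C\epsilon V_{\rm opt}+\rho V_{\rm HT}$, and (4.2) holds.*

*(c) Under [B1], Corollary 2 holds, and $\hat\theta_{\rm rb}=\hat\theta_{\rm ce}+o_p(Nn^{-1/2})$, where $\hat\theta_{\rm ce}$ is computed from $A^0$.*

Hence, in the setting of KKQ itself, an asymptotically negligible change makes both the estimator and its variance estimator exactly unbiased. For weights in the range of part (a), the order $n\epsilon^2$ of the exponent in the failure probability cannot be improved.

**Proposition 2.** *Assume Poisson sampling, [A1] and [A3]. For any weights on $A^0$ with $\omega_i\le(1+C_1\epsilon)d_i$,*
$$P\Big\{\sum_{i\in A^0}\omega_i\le(1-\epsilon)N\Big\}\ge\exp(-C_2n\epsilon^2),$$
*where $C_2$ depends only on $c_0$ and $C_1$.*

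## 7 Concluding remarks

Contrast entropy calibration evaluates the weights at the mode of a density. Averaging them under the same density gives an exact Rao–Blackwellization of an HT estimator. This explains the optimality of the contrast entropy and connects it to Murthy's estimator.

The method requires one linear program and averages under a $p$-dimensional log-concave density. Since $\Lambda$ is an exact draw from that density, the weights stay unbiased if they are averaged along a fixed number of steps of a Markov chain that starts at $\Lambda$ and preserves the density. Cohen and Kaplan (2008) make the same observation in one dimension. Our calibration and nonnegativity results refer to the exact integrals.

Theorem 1 holds in any dimension. The efficiency results assume a fixed number of bounded auxiliary variables, and we have not studied numerical performance or the practical choice of $\epsilon$. Multistage designs remain to be treated.

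## References

Andreatta, G. and Kaufman, G. M. (1986). Estimation of finite population properties when sampling is without replacement and proportional to magnitude. *J. Amer. Statist. Assoc.*, 81, 657–666.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10, 1028–1052.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 366–389.

Cohen, E. and Kaplan, H. (2008). Sketch-based estimation of subpopulation-weight. arXiv:0802.3448.

Dereziński, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.*, 19.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, 87, 376–382.

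Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*, 91, 893–912.

Deville, J.-C. and Tillé, Y. (2005). Variance approximation under balanced sampling. *J. Statist. Plann. Inference*, 128, 569–591.

Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6).

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

Kwon, Y., Kim, J. K. and Qiu, Y. (2024). Debiased calibration estimation using generalized entropy in survey sampling. arXiv:2404.01076.

Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. *J. Amer. Statist. Assoc.*, 54, 594–612.

Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. *Int. Statist. Rev.*, 55, 191–202.

Murthy, M. N. (1957). Ordered and unordered estimators in sampling without replacement. *Sankhyā*, 18, 379–390.

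Pathak, P. K. and Shukla, N. D. (1966). Non-negativity of a variance estimator. *Sankhyā A*, 28, 41–46.

Sande, L. S. and Zhang, L.-C. (2021). Design-unbiased statistical learning in survey sampling. *Sankhyā A*, 83, 714–744.

Tan, Z. (2013). Simple design-efficient calibration estimators for rejective and high-entropy sampling. *Biometrika*, 100, 399–415.

Tillé, Y. and Wilhelm, M. (2017). Probability sampling designs: principles for choice of design and balancing. *Statist. Sci.*, 32, 176–189.

Ting, D. (2022). Adaptive threshold sampling. *Proc. ACM SIGMOD*. arXiv:1708.04970.

## Supplementary material

### S1 Proof of Proposition 1

Assign to each $\lambda\in K$ the *type* $(A,B,F)$, where $A=\{i:\xi_i<u_i(\lambda)\}$, $B=\{j:\xi_j=u_j(\lambda)\}$, and $F$ is the relatively open face containing $\lambda$. The directional derivative of $Q$ at $\lambda$ is
$$D(v)=\bar\pi\Big\{\sum_{i\in A}d_iz_i^\top v+\sum_{j\in B}d_j(z_j^\top v)_+-T^\top v\Big\}.$$
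Since $Q$ is convex and piecewise linear, $Q(\lambda+tv)\ge Q(\lambda)+tD(v)$ for $t>0$, with equality for small $t$. Hence $\lambda=\Lambda$ if and only if every nonzero feasible direction $v$ either has $D(v)>0$, or has $D(v)=0$ and a positive first nonzero coordinate.

The feasible directions depend only on $F$, and $D$ depends only on $(A,B)$. The condition is therefore a nonrandom property of the type. Call a type *admissible* if it has this property.

Fix an admissible type. Suppose that $v\ne0$ is parallel to $F$ and that $z_j^\top v=0$ for all $j\in B$. Then $v$ and $-v$ are both feasible and $D(-v)=-D(v)$, which contradicts admissibility. Thus $\lambda\mapsto(u_j(\lambda))_{j\in B}$ is injective on $F$, and $|B|\ge\dim F$. If $|B|>\dim F$, the type can occur only when $(\xi_j)_{j\in B}$ lies in a proper affine subspace, which has probability zero.

Suppose $|B|=\dim F$. Then $\Lambda$ has this type exactly when there is a $\lambda\in F$ with

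- $\xi_j=u_j(\lambda)$ for $j\in B$;
- $\xi_i<u_i(\lambda)$ for $i\in A$;
- $\xi_j>u_j(\lambda)$ for all other $j$.

In that case $\Lambda=\lambda$. Change variables from $(\xi_j)_{j\in B}$ to $\lambda$. The map is affine, so its Jacobian $J_{B,F}$ is constant; we set it to one if $F$ is a vertex.

By (3.1), all $u_j(\lambda)$ are positive. A unit in $B$ contributes the density $e^{-u_j(\lambda)}$, and a unit outside $A\cup B$ contributes the tail probability $e^{-u_j(\lambda)}$. On this event, $(\Lambda,(\xi_i)_{i\in A})$ therefore has the subprobability density
$$J_{B,F}\,\exp\Big\{-\sum_{j\notin A}u_j(\lambda)\Big\}\prod_{i\in A}e^{-\xi_i}\,1\{0<\xi_i<u_i(\lambda)\},\qquad\lambda\in F.$$
Summing over the admissible sets $B$ for a given $(A,F)$ changes only the constant. This proves (b), and integrating out the $\xi_i$ proves (a).

If $F$ is the interior, then $|B|=p$ almost surely and zero is a subgradient of $Q$ at $\Lambda$. This is (c). ∎

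### S2 Proof of Theorem 1

The bounds on $\omega_i$ hold for each $w_i(\lambda)$ with $\lambda\in K$, and hence for the average.

Put $\eta_i=d_i^-1\{\xi_i<s_i^-\}$ and $W_i=1\{i\in A\}w_i(\Lambda)$. The $\eta_i$ are independent with mean one. Since $s_i^-\le u_i(\Lambda)$, we have $\eta_i=0$ for $i\notin A$. Proposition 1(b) gives
$$\mathbb E(\eta_i\mid A,F,\Lambda)=W_i,\qquad\mathbb E(\eta_i\eta_j\mid A,F,\Lambda)=W_iW_j\quad(i\ne j).\tag{S.1}$$
Averaging the first identity over $\Lambda$ by Proposition 1(a) proves (a).

By (S.1), the $W_i$ have mean one and are uncorrelated. Hence $X=\sum_{i\in U}W_iy_i$ satisfies
$$\mathbb V(X)=\sum_{i\in U}\mathbb E(W_i^2-W_i)\,y_i^2=\mathbb E\sum_{i\in A}\langle q_i\rangle y_i^2 .$$
Given $(A,F)$, the mean of $X$ is $\hat\theta_{\rm rb}$ and its variance is $\operatorname{var}_*(\sum_{i\in A}w_iy_i)$. The law of total variance proves (b).

For (c) we use the following inequality (Brascamp and Lieb, 1976, Theorem 4.1; see Bobkov and Ledoux, 2000, for convex domains). Let $\mu$ be a probability measure with density proportional to $e^{-\psi}$ on an open convex set, where $\psi$ is $C^2$ and $\nabla^2\psi\succ0$. Then every $C^1$ function $h\in L^2(\mu)$ satisfies
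$$\operatorname{var}_\mu(h)\le\int\nabla h^\top(\nabla^2\psi)^{-1}\nabla h\,d\mu .$$

If $F$ is a vertex, (c) is immediate. Otherwise let $J$ be the set of coordinates that are free on $F$, and take
$$\psi=-\ell_A+\tau\|\lambda\|^2/2\quad(\tau>0),\qquad h=\sum_{i\in A}w_iy_i .$$
Let $Z$ be the matrix with rows $\bar\pi q_i^{1/2}z_{i,J}^\top$, and let $b=(q_i^{1/2}y_i)_{i\in A}$. By (2.2), in the free coordinates, $\nabla h=-Z^\top b$ and $\nabla^2\psi=Z^\top Z+\tau I$.

The matrix $Z(Z^\top Z+\tau I)^{-1}Z^\top$ is dominated by the orthogonal projection onto the column space of $Z$. Therefore
$$\nabla h^\top(\nabla^2\psi)^{-1}\nabla h\le\sum_{i\in A}q_iy_i^2-\min_\beta\sum_{i\in A}q_i(y_i-z_i^\top\beta)^2 .$$
Integrate and let $\tau\downarrow0$. Both $h$ and the right side are bounded on $F$, so (c) follows. ∎

### S3 Proofs of Theorem 2 and Corollary 1

From now on constants, including the one in $\rho$, may change from line to line. By [A3], any fixed power of $N$ can be absorbed into $\rho$.

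Conditions [A1]–[A3] give $s_i\asymp\bar\pi$, $s_i\le C$, and $d_i\asymp d_i-1\asymp1/\bar\pi\le N$. On $K$ we have $|u_i-s_i|\le C\epsilon\bar\pi$, so that $s_i/2\le u_i\le2s_i$. It follows that, on $K$:

- $\bar\pi w_i\asymp1$ and $\bar\pi^2q_i\asymp1$;
- the functions $w_i/d_i$ and $q_i/q_i(0)$ have first and second derivatives in $\lambda$ bounded by $C$.

In particular, $d_i^--1\le(1+C\epsilon)(d_i-1)$. Define
$$\mathcal G=\Big\{F\text{ is the interior of }K,\quad|A|\le Cn,\quad\sum_{i\in A}z_iz_i^\top\succeq cnI\Big\}.$$

**Lemma S1.** *For suitable constants, $P(\mathcal G^c)\le\rho$.*

*Proof.* The sample lies between the Poisson samples $\{i:\xi_i<s_i/2\}$ and $\{i:\xi_i<2s_i\}$. Apply Bernstein's inequality to each entry of the Gram matrix of the first and to the size of the second. The last two requirements of $\mathcal G$ then fail with probability at most $Ce^{-cn}$.

It remains to show that $Q>Q(0)$ on $\partial K$ with probability at least $1-\rho$. We have
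$$Q(\lambda)-Q(0)=\lambda^\top S+\sum_{i\in U}d_ir_i(\lambda),\qquad S=\bar\pi\sum_{i\in U}(d_i1\{\xi_i<s_i\}-1)z_i .$$
Here $r_i(\lambda)=|u_i(\lambda)-\xi_i|$ if $\xi_i$ lies between $s_i$ and $u_i(\lambda)$, and $r_i(\lambda)=0$ otherwise.

If $\|v\|_\infty=1$, the numbers $(z_i^\top v)^2$ are bounded and have mean at least $c_0$. So there is a constant $a>0$ such that, for some sign $\sigma$ depending on $v$, at least $aN$ units satisfy $\sigma z_i^\top v\ge3a$.

Take an $ac_0$-net $\{v_k\}$ of $\{v:\|v\|_\infty=1\}$ with at most $C$ points, and let $\sigma_k$ and $U_k$ be the corresponding signs and sets of units. Every such $v$ then has an index $k$ with $\sigma_kz_i^\top v\ge2a$ for all $i\in U_k$.

Count the units $i\in U_k$ with $0<\sigma_k(\xi_i-s_i)<a\bar\pi\epsilon$. This count is a sum of independent indicators with mean at least $cn\epsilon$. By Chernoff's bound, all the counts exceed half their means except with probability $Ce^{-cn\epsilon}$. For the index $k$ attached to $v$, each counted unit has
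$$d_ir_i(\epsilon v)\ge d_ia\bar\pi\epsilon\ge c\epsilon .$$
Thus $\sum_{i\in U}d_ir_i(\lambda)\ge c_1n\epsilon^2$ on all of $\partial K$, for a constant $c_1>0$.

The summands of $S$ are independent, centered and bounded by $C$, with total variance at most $Cn$. Bernstein's inequality gives $\|S\|_1<c_1n\epsilon$ except with probability $Ce^{-cn\epsilon^2}$. Since $|\lambda^\top S|\le\epsilon\|S\|_1$, the lemma follows. ∎

**Lemma S2.** *On $\mathcal G$,*
$$\langle\|\lambda\|^2\rangle\le C/n,\qquad\langle\|\lambda\|^4\rangle\le C/n^2,\qquad\|\langle\lambda\rangle\|\le C/n,\tag{S.2}$$
$$\|\langle\nabla\ell_A\rangle\|+\|\langle\nabla\ell_A\nabla\ell_A^\top-H\rangle\|\le\rho .\tag{S.3}$$

*Proof.* By (2.2), $cnI\preceq H\preceq CnI$ on $K$, and the third derivatives of $\ell_A$ are bounded by $Cn$. Proposition 1(c) gives $\|\nabla\ell_A(0)\|\le C$. Hence
$$-C\|\lambda\|-Cn\|\lambda\|^2\le\ell_A(\lambda)-\ell_A(0)\le C\|\lambda\|-cn\|\lambda\|^2 .\tag{S.4}$$
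The cube $K$ contains the ball of radius $n^{-1/2}$ about zero. The normalized density $\varphi\propto e^{\ell_A}$ therefore satisfies
$$\varphi(\lambda)\le Cn^{p/2}e^{-cn\|\lambda\|^2},$$
which gives the first two bounds in (S.2).

The two averages in (S.3) equal $\int_K\nabla\varphi$ and $\int_K\nabla^2\varphi$. By the divergence theorem they are boundary integrals of $\varphi$ and $\varphi\nabla\ell_A$. On $\partial K$ we have $\|\lambda\|\ge\epsilon$ and $\|\nabla\ell_A\|\le Cn$, which proves (S.3).

Finally, Taylor's theorem gives
$$\langle\nabla\ell_A\rangle=\nabla\ell_A(0)-H(0)\langle\lambda\rangle+O(n\langle\|\lambda\|^2\rangle).$$
So $\|H(0)\langle\lambda\rangle\|\le C$, and the last bound in (S.2) follows. ∎

*Proof of Theorem 2.* By (2.2), $\sum_{i\in A}\omega_iz_i-T=\langle\nabla\ell_A\rangle/\bar\pi$. The calibration bound thus follows from (S.3). A second-order expansion at zero and (S.2) give, on $\mathcal G$,
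$$\omega_i=d_i\{1+O(1/n)\},\qquad\langle q_i\rangle=d_i(d_i-1)\{1+O(1/n)\}.\tag{S.5}$$

By (S.4), the maximizer $\hat\lambda$ of $\ell_A$ over $K$ has $\|\hat\lambda\|\le C/n<\epsilon$. It is therefore a stationary point, and the weights $\hat\omega_i=w_i(\hat\lambda)=d_i\{1+O(1/n)\}$ solve (2.1).

Lastly, Theorem 1(a) and (S.5) give
$$1=\mathbb E(1\{i\in A\}\omega_i)=d_iP(i\in A)\{1+O(1/n)\}+O(\rho),$$
which is the claim on the inclusion probabilities. ∎

*Proof of Corollary 1.* Exact calibration follows by substitution. The estimator equals
$$\sum_{k\in U_0}y_k+T^\top\beta_0+\sum_{i\in A}\omega_i(y_i-z_i^\top\beta_0).$$
Since $\beta_0$ is nonrandom, Theorem 1 applies to the last sum. The bound on $\omega_k$ follows from Theorem 2 and $\|M^{-1}z_k\|\le c_0^{-1/2}$. ∎

### S4 Proofs of Theorem 3 and Corollary 2

Write $\hat\theta(t)$ and $\hat V(t)$ for (3.3) and (3.4) applied to a variable $t$. Put
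$$h_t(\lambda)=\sum_{i\in A}w_i(\lambda)t_i,\qquad a_t=\bar\pi\sum_{i\in A}d_i(d_i-1)t_iz_i,\qquad R_t=\sum_{i\in A}d_i^2t_i^2 .$$
Then $\nabla h_t(0)=-a_t$. When $|A|\le Cn$, Taylor's theorem and the Cauchy–Schwarz inequality give
$$|h_t(\lambda)-h_t(0)|\le\|a_t\|\,\|\lambda\|+C(nR_t)^{1/2}\|\lambda\|^2\qquad(\lambda\in K).\tag{S.6}$$
By (S.2), on $\mathcal G$,
$$\operatorname{var}_*(h_t)\le C(\|a_t\|^2+R_t)/n .\tag{S.7}$$

*Reduction to the residuals.* We have
$$\hat\theta_{\rm rb}-\theta=\Big\{\hat\theta(e)-\sum_{i\in U}e_i\Big\}+\gamma^\top\Big(\sum_{i\in A}\omega_iz_i-T\Big).$$
Since $\sum_{i\in U}(d_i-1)(z_i^\top\gamma)^2\le V_{\rm HT}$, we have $\|\gamma\|^2\le CV_{\rm HT}$. The calibration error is at most $\rho$ on $\mathcal G$ and at most $CN^2$ always. So the last term has second moment at most $\rho V_{\rm HT}$. By Cauchy–Schwarz and $V_{\rm opt}\le V_{\rm HT}$, it suffices to prove (4.1) and (4.2) for $y=e$.

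*Proof of (4.1).* By Theorem 1(b),
$$\mathbb V\{\hat\theta(e)\}=\mathbb E\sum_{i\in A}\langle q_i\rangle e_i^2-\mathbb E\operatorname{var}_*(h_e).$$
Both integrands are at most $CN^2V_{\rm opt}$, so $\mathcal G^c$ contributes at most $\rho V_{\rm opt}$. On $\mathcal G$, (S.5) gives
$$\sum_{i\in A}\langle q_i\rangle e_i^2=\{1+O(1/n)\}\sum_{i\in A}\omega_i(d_i-1)e_i^2 .\tag{S.8}$$
The sum on the right has expectation exactly $V_{\rm opt}$, and it too is always at most $CN^2V_{\rm opt}$. The first term is therefore $V_{\rm opt}\{1+O(1/n)\}$.

For the second term, put $b_i=\bar\pi(d_i-1)e_iz_i$. The normal equations give $\sum_{i\in U}b_i=0$, and $\|b_i\|\le C|e_i|$. By Theorem 1(a),
$$\mathbb E\Big\|\sum_{i\in A}\omega_ib_i\Big\|^2\le CV_{\rm opt}.$$
On $\mathcal G$, (S.5) gives $\|a_e-\sum_{i\in A}\omega_ib_i\|^2\le CR_e/n$. Also $\mathbb E(R_e)\le CV_{\rm opt}$, because $P(i\in A)\le C\pi_i$. Hence (S.7) yields
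$$\mathbb E\operatorname{var}_*(h_e)\le CV_{\rm opt}/n,\tag{S.9}$$
which proves (4.1).

*Proof of (4.2).* Let $X^-=\sum_{i\in U}\eta_ie_i$. Its variance is at most $(1+C\epsilon)V_{\rm opt}$. We have
$$\hat\theta(e)=\mathbb E(X^-\mid A,F),\qquad\sum_{i\in A^0}d_ie_i=\mathbb E(X^-\mid A^0).$$
Both conditional expectations have variance at least $(1-C/n)V_{\rm opt}$. The mean squared distance of each from $X^-$ is the difference of the variances, which is at most $C(\epsilon+1/n)V_{\rm opt}$. Since $1/n\le\epsilon$, the triangle inequality proves (4.2).

*Proof of (4.3).* By Theorem 1(c), $\hat V$ is a nonnegative quadratic form, so $\hat V^{1/2}$ is a seminorm. By (2.2) and (S.3), on $\mathcal G$,
$$\hat V(z^\top\beta)=\bar\pi^{-2}\beta^\top\big\{\langle H-\nabla\ell_A\nabla\ell_A^\top\rangle+\langle\nabla\ell_A\rangle\langle\nabla\ell_A\rangle^\top\big\}\beta\le\rho\|\beta\|^2 .\tag{S.10}$$

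Let $\hat\gamma$ attain the minimum in $\hat V_{\rm ce}$, with residuals $\hat e_i$. Then $a_{\hat e}=0$ and $R_{\hat e}\le C\hat V_{\rm ce}$. So (S.5) and (S.7) give
$$\hat V(\hat e)=\{1+O(1/n)\}\hat V_{\rm ce}.$$
On $\mathcal G$ we also have $\|\hat\gamma\|^2\le CV_{\rm HT}$ and $\hat V_{\rm ce}\le CNV_{\rm HT}$. The triangle inequality for $\hat V^{1/2}$ and (S.10) now give $|\hat V(y)-\hat V(\hat e)|\le\rho V_{\rm HT}$. ∎

*Proof of Corollary 2.* Under [B1], $\gamma$ is bounded, $\sum_{i\in U}e_i^4=O(N)$, and $V_{\rm opt}\asymp V_{\rm HT}\asymp N^2/n$. Hence
$$\sum_{i\in U}d_i^3e_i^4=O(V_{\rm opt}^2/n).$$
Lyapunov's theorem applies to $\hat\theta_{\rm ce,\ell}$, and (4.2) transfers the limit to $\hat\theta_{\rm rb}$.

By Theorem 1(a), the sum on the right of (S.8) has mean $V_{\rm opt}$ and variance $O(V_{\rm opt}^2/n)$. With (S.9), this gives $\hat V(e)/V_{\rm opt}\to1$ in probability. By (S.10) the same holds for $\hat V(y)$. Bound (4.1) and Slutsky's lemma complete the proof. ∎

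### S5 Proof of Theorem 4

*Sufficiency.* Positive multiples and affine terms do not change the solution of (2.1), so take $G=G_{\rm ce}$. We first check that the linearization of KKQ holds under [A1]–[A3].

On the Poisson sample $A^0$, with probability tending to one, $|A^0|\le Cn$ and $H\succeq cnI$ on $K$. Also $\nabla\ell_{A^0}(0)=S=O_p(n^{1/2})$, so $\hat\lambda=O_p(n^{-1/2})$. Independence and the normal equations give $\mathbb E(\|a_e\|^2+R_e)\le CV_{\rm opt}$ for this sample. Thus (S.6) yields
$$\hat\theta_{\rm ce}-\hat\theta_{\rm ce,\ell}=h_e(\hat\lambda)-h_e(0)=O_p\{(V_{\rm opt}/n)^{1/2}\}.\tag{S.11}$$

Now take $\epsilon=N^{-1/4}$ and $\mathcal F_N=\sigma(A,F)$. By Theorem 1(a) and Jensen's inequality,
$$\mathbb E\{\hat\theta_{\rm rb}-\mathbb E(\hat\theta_{\rm HT}\mid\mathcal F_N)\}^2\le\mathbb E(\hat\theta^-_{\rm HT}-\hat\theta_{\rm HT})^2=\sum_{i\in U}(d_i^--d_i)y_i^2\le C\epsilon V_{\rm HT}.$$
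Together with (4.2) and (S.11), this proves sufficiency.

*Necessity.* Fix $D_1\ne D_2$ in $(1,\infty)$. Let the population consist of four equal groups with $(d,x)\in\{D_1,D_2\}\times\{-1,1\}$, and let $z=(1,x,g(d))^\top$. Put $y=b_kx$ when $d=D_k$, where
$$b_1=D_2-1,\qquad b_2=-(D_1-1).$$
Conditions [A1], [A2] and [B1] hold.

Theorem 1 of KKQ states that $\hat\theta_G$ equals, up to $o_p(N^{1/2})$, the difference estimator based on the population regression of $y$ on $z$ with weights $\pi_i/g'(d_i)$. By symmetry in $x$, the fitted value here is $\beta x$, where
$$\beta=\frac{r_1b_1+r_2b_2}{r_1+r_2},\qquad r_k=\frac1{D_kg'(D_k)} .$$
Since $\sum_k(D_k-1)b_k=0$, the limit of $N^{-1/2}(\hat\theta_G-\theta)$ is centered normal with variance
$$\frac12\sum_k(D_k-1)(b_k-\beta)^2=\frac{V_{\rm HT}}N+\frac{\beta^2}2\sum_k(D_k-1).$$

If $G$ is a Rao–Blackwell entropy, then $N^{-1/2}\{\mathbb E(\hat\theta_{\rm HT}\mid\mathcal F_N)-\theta\}$ has the same limit. Its second moment is at most the constant $V_{\rm HT}/N$, so Fatou's lemma forces $\beta=0$. This says that $D(D-1)g'(D)$ takes the same value at $D_1$ and $D_2$.

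As $D_1$ and $D_2$ were arbitrary, $G''(\omega)$ is proportional to $1/\{\omega(\omega-1)\}=G_{\rm ce}''(\omega)$. ∎

### S6 Proofs of Theorem 5 and Proposition 2

*Proof of Theorem 5.* For $j\notin A^0$, introduce unobserved standard exponentials $\xi_j$ conditioned on $\xi_j\ge s_j$. Unconditionally, $\xi_1,\dots,\xi_N$ are then independent standard exponentials, and $A^0=\{i:\xi_i<s_i\}$. The procedure coincides with that of Section 3 for the primed quantities, which satisfy (3.1). Theorem 1 gives the exact claims.

A unit in $A^0\setminus A$ has $s_i-2\bar\pi m\epsilon\le\xi_i<s_i$, which gives the bound on $\mathbb E|A^0\setminus A|$.

The primed probabilities satisfy [A1] with $c_0/2$, and $d_i'-1=(d_i-1)\{1+O(\epsilon)\}$. Theorems 1 and 2 give (a). Since $V_{\rm opt}$ is the minimum of a weighted sum of squares, $V'_{\rm opt}=V_{\rm opt}\{1+O(\epsilon)\}$. So (4.1) gives the variance bound in (b).

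To obtain (4.2), we compare the primed and unprimed linearizations. Let $e_i'$ be the primed residuals. Then
$$\mathbb E(\hat\theta'_{\rm ce,\ell}-\hat\theta_{\rm ce,\ell})^2\le2\sum_{i\in U}(d_i'-d_i)e_i'^2+2\sum_{i\in U}(d_i-1)(e_i'-e_i)^2 .$$
The first sum is at most $C\epsilon V_{\rm opt}$. By orthogonality, the second equals $\sum_{i\in U}(d_i-1)e_i'^2-V_{\rm opt}$, which is also at most $C\epsilon V_{\rm opt}$. This proves (b).

Part (c) follows from Corollary 2 for the primed quantities, together with (4.2) and (S.11). ∎

*Proof of Proposition 2.* On the event
$$\mathcal E=\Big\{\sum_{i\in A^0}d_i\le\{1-(C_1+1)\epsilon\}N\Big\},$$
the weights sum to at most $(1-\epsilon)N$.

Let $\tilde P$ denote Poisson sampling with probabilities $(1-\kappa\epsilon)\pi_i$, where $\kappa=C_1+2$. Under $\tilde P$, the sum $\sum_{i\in A^0}d_i$ has mean $(1-\kappa\epsilon)N$ and variance $O(N^2/n)$. Chebyshev's inequality gives $\tilde P(\mathcal E)\ge1/2$ for large $N$. By Cauchy–Schwarz,
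$$\frac14\le P(\mathcal E)\,\mathbb E\Big(\frac{d\tilde P}{dP}\Big)^2=P(\mathcal E)\prod_{i\in U}\Big(1+\frac{\kappa^2\epsilon^2\pi_i}{1-\pi_i}\Big)\le P(\mathcal E)\exp(\kappa^2n\epsilon^2/c_0^2).$$
Since $n\epsilon^2\to\infty$, the proposition follows. ∎
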